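# Minimal duration of amplitude-limited multislice refocusing pulses

Claude

*Autonomous unpublished manuscript*

We study the shortest radio-frequency pulse of peak amplitude at most $A$ that refocuses $N$ slices up to a tolerance $\varepsilon$ and leaves the rest of the sample unaffected. The model is the full nonlinear Bloch equation with a constant gradient, no relaxation and, unless stated otherwise, a complex-valued pulse.

For equidistant slices with fixed width, spacing, transition width and tolerance, the minimal duration is of order $1+N/A^2$, uniformly in $N$ and $A$. Thus, the duration can be kept bounded as $N$ grows precisely if the amplitude grows at least like $\sqrt N$. For arbitrary slice positions the upper bound loses a factor logarithmic in their span.

For slices of width $W$ and transition width $\delta\le W$, the minimal duration is of order $(1/\delta+NW/A^2)\log(1/\varepsilon)$ with absolute constants, provided that $N=1$ or $A^2\le W\delta$. For one centered slice and fixed $A,W,\delta$, the optimal order $\log(1/\varepsilon)$ is also attained by real-valued pulses.

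The main tool is a Lipschitz estimate for the inverse $SU(2)$ nonlinear Fourier transform with respect to the hyperbolic metric. It holds for soliton-free Schwartz data of any size.

**Keywords:** Bloch equations, time-optimal control, control constraints, simultaneous multislice imaging, nonlinear Fourier transform

## 1. Introduction

We consider the Bloch equations

$$\dot{\mathbf M}(t,x)=\gamma\,\mathbf M(t,x)\times\big(u(t),v(t),wx\big), \tag{1}$$

where $x\in\mathbb R$ is the position, $w\neq0$ is a constant gradient and the radio-frequency (RF) pulse $(u,v)$ is the control. The task is to rotate the spins in $N$ slices by $180^\circ$ without disturbing the others, subject to a pointwise bound on the pulse. The precise setting is given in Section 2.

Mannel and Rund [8, Section 5.3] use the case $N=1$, $v\equiv0$ as the real-world benchmark for their hybrid semismooth quasi-Newton method. They find many stationary points and active control bounds. An earlier version of their method is part of the code [13] that won the ISMRM challenge [6] on short multislice refocusing pulses, in which the gradient could also vary. A local method cannot tell how short such a pulse can be, or how this limit depends on the amplitude, the tolerance and the number of slices. We address these questions for (1).

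Without an amplitude bound, pulses are designed by the Shinnar–Le Roux algorithm [11] or by inverse scattering [4]. The energy inequality behind one of our lower bounds is classical, cf. [4, 5], and its constant is that of the Landau–Zener formula.

Several devices are used in practice to lower the peak amplitude. They include a quadratic phase within a slice [16], optimized or quadratic phases across slices [10, 19], and root flipping [17]. We build on the quadratic phases of [10, 16]. The linear prototypes of our multislice results are Schroeder's phases [15] and the random signs of Salem and Zygmund [14]. We are not aware of earlier proofs that these devices give the optimal order for the nonlinear dynamics.

Approximate controllability of Bloch ensembles is established in [2, 7]. Inversion by one real control, with error $O(T^{-1+\eta})$ in time $T$ for any $\eta>0$, is proved in [12]. That work also allows a dispersion of the control amplitude, which we do not consider. Time-optimal controls for a few spins are studied in [18].

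The difficulty is that a refocusing pulse drives the Cayley–Klein parameter $b$ to within $\varepsilon^2$ of the unit circle. Known Lipschitz estimates for the inverse transform, such as the one in [1] for the discrete case, have constants that grow polynomially in this regime. We show that it suffices to measure $b$ in the hyperbolic metric, in which the distance to be covered is only logarithmic in $1/\varepsilon$.

The main contributions of this paper are

- a pointwise stability estimate for the inverse nonlinear Fourier transform of soliton-free pulses, with a sharp constant and no smallness assumption;
- the minimal duration for one slice, up to an absolute factor, for all values of the parameters in Assumption 1;
- the exact order of the minimal duration in $N$ and $A$ for equidistant slices with fixed geometry and tolerance, and a bound with a logarithmic loss for arbitrary positions;
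- the exact order in $\varepsilon$ for real-valued pulses and one centered slice, which is the control system of [8].

Section 2 states the problem and the main results. Section 3 contains the stability estimate. The lower bounds are proved in Section 4, and the pulses are constructed in Section 5. Section 6 concludes.

## 2. Problem setting and main results

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line. Matrix norms are spectral norms, and $\sigma_3:=\operatorname{diag}(1,-1)$.

### 2.1. Problem setting

Let $\xi:=\gamma wx$ and $q:=\frac\gamma2(u+iv)$. After a fixed rotation of the transverse plane, the spinor form of (1) is

$$\dot\Psi=\begin{pmatrix}i\xi/2&-\bar q\\ q&-i\xi/2\end{pmatrix}\Psi. \tag{2}$$

Writing $\Psi=e^{it\xi\sigma_3/2}\begin{pmatrix}\bar a_t&-\bar b_t\\ b_t&a_t\end{pmatrix}$, we obtain

$$\dot a_t=-q\,e^{it\xi}\,\bar b_t,\qquad \dot b_t=q\,e^{it\xi}\,\bar a_t,\qquad (a_{-\infty},b_{-\infty})=(1,0). \tag{3}$$

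The limits $a(\xi),b(\xi)$ as $t\to\infty$ are the Cayley–Klein parameters of $q\in L^1(\mathbb R)$. They satisfy $|a|^2+|b|^2=1$. The quantity $|b|^2$ is the refocusing profile tracked in [8, (28)]. The angle by which the pulse moves the north pole is $2\arcsin|b|$.

**Assumption 1.** *Let $A>0$, $0<\delta\le W$ and $0<\varepsilon\le\frac14$. Let $x_1<\dots<x_N$ satisfy $x_{j+1}-x_j\ge W+2\delta$.*

The slices are $S_j:=[x_j-\frac W2,x_j+\frac W2]$. The stop band consists of all $\xi\in\mathbb R$ at distance at least $\delta$ from every slice. We set

$$L:=\log(1/\varepsilon),\qquad B:=x_N-x_1+W+2\delta .$$

A pulse has *duration* $T$ if it vanishes outside an interval of length $T$. It is *admissible* if

$$\|q\|_\infty\le A,\qquad |a|\le\varepsilon\ \text{ on all slices},\qquad |b|\le\varepsilon\ \text{ on the stop band}.$$

We denote by $T^*$ the infimum of the durations of admissible pulses.

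### 2.2. Main results

The first result contains the lower bounds and matches them for one slice.

**Theorem 2.1.** *Under Assumption 1,*

$$\max\Big\{\frac{NW}{\pi A^2},\ \frac1{22\,\delta}\Big\}L\ \le\ T^*\ \le\ \frac{NW}{\pi A^2}\log\frac5\varepsilon+CN\Big(\frac1\delta+\frac1A\Big)L .$$

**Remark 1.** We have $1/A\le 1/\delta+W/A^2$. Hence, if $N=1$ or $A^2\le W\delta$, then $T^*$ agrees with

$$\Big(\frac1\delta+\frac{NW}{A^2}\Big)\log\frac1\varepsilon$$

up to an absolute factor. Moreover, $\pi A^2T^*/(NWL)\to1$ whenever $\varepsilon\to0$ and $A^2/(W\delta)\to0$, with no relation required between the two limits.

The upper bound of Theorem 2.1 treats one slice after another. At larger amplitudes many slices can be treated at once.

**Theorem 2.2.** *Let Assumption 1 hold. Then*

$$T^*\le C\,\frac L\delta\Big(1+\frac{N\,\Gamma}{A^2}\Big),$$

*where we can take*

1) $\Gamma=WL\,(P+WL)$ *if the slices are equidistant, that is, $x_{j+1}-x_j=P\ge W+2\delta$ for all $j$;*

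2) $\Gamma=W^2L^2\log\big(B/(\delta\varepsilon)\big)$ *for arbitrary positions.*

Together with the lower bounds this gives the square-root law.

**Corollary 2.3.** *Let Assumption 1 hold with equidistant slices. There are $c_1,c_2>0$, depending only on $W,\delta,P,\varepsilon$, such that for all $N\ge1$ and $A>0$*

$$c_1\Big(1+\frac N{A^2}\Big)\le T^*\le c_2\Big(1+\frac N{A^2}\Big).$$

The last result concerns $v\equiv0$.

**Theorem 2.4.** *Let Assumption 1 hold with $N=1$ and $x_1=0$. There is $c_3>0$, depending only on $A,W,\delta$, such that a real-valued admissible pulse of duration $c_3\log(1/\varepsilon)$ exists.*

By Theorem 2.1 this order in $\varepsilon$ cannot be improved, even with complex pulses.

## 3. Stability of the inverse nonlinear Fourier transform

### 3.1. Preliminaries

The following symmetries are read off from (3). The last one follows by transposing the propagator.

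| pulse | Cayley–Klein parameters |
|---|---|
| $e^{i\theta}q(t)$ | $a,\ e^{i\theta}b$ |
| $q(t+t_0)$ | $a,\ e^{-it_0\xi}b$ |
| $e^{ixt}q(t)$ | $a(\xi+x),\ b(\xi+x)$ |
| $\overline{q(t)}$ | $\overline{a(-\xi)},\ \overline{b(-\xi)}$ |
| $\overline{q(-t)}$ | $a,\ \bar b$ |

Let $a^t,b^t$ be the parameters of $q\,1_{(t,\infty)}$, and set

$$\varphi:=(a_t,\ \bar b_te^{it\xi})^T,\qquad \psi:=(b^te^{-it\xi},\ a^t)^T .$$

By (3), with $z=\xi$,

$$\varphi_1=1-\int_{-\infty}^tq\,\varphi_2\,dt',\qquad \varphi_2=\int_0^\infty e^{izx}\,(\bar q\varphi_1)(t-x)\,dx. \tag{4}$$

These equations extend $\varphi$, and hence $a$, analytically to $\operatorname{Im}z>0$. We have $|\varphi|\le1$ there because $\partial_t|\varphi|^2=-2\operatorname{Im}z\,|\varphi_2|^2$. By the last symmetry, $(\psi_2,\psi_1)$ is the function $\varphi$ of the pulse $\overline{q(-\cdot)}$ at time $-t$, so the same holds for $\psi$.

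Splitting the propagator at time $t$ gives, for real $\xi$,

$$\psi_1=\tilde b\,\varphi_1-a\,\bar\varphi_2,\qquad \psi_2=\tilde b\,\varphi_2+a\,\bar\varphi_1,\qquad\text{where }\ \tilde b:=b\,e^{-it\xi}. \tag{5}$$

We call $q$ *regular* if it is a Schwartz function and $a$ has no zeros in $\operatorname{Im}z\ge0$. These are the soliton-free pulses. We use two classical facts, cf. [5, Part I, Chapters I–II] and [21].

**Theorem 3.1.**

1) *The map $q\mapsto b$ is a bijection from the regular pulses onto the Schwartz functions with $\sup|b|<1$. For regular $q$, the function $\log|a(z)|$ is the Poisson integral of its boundary values.*

2) *For Schwartz $q$, the functions $\varphi,\psi,a$ are smooth up to the real axis. They have complete asymptotic expansions in powers of $1/z$, valid uniformly in $\operatorname{Im}z\ge0$, which can be differentiated in $t$ and $z$.*

For regular $q$ we define the $2\times2$ matrix $M(t,z):=a^{-1/2}(\varphi,\psi)$, with $a^{-1/2}\to1$ at infinity. By (5), $\det M=1$, and on the real axis

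$$M^*M=H(\tilde b),\qquad H(\zeta):=\frac1{\sqrt{1-|\zeta|^2}}\begin{pmatrix}1&\zeta\\ \bar\zeta&1\end{pmatrix}. \tag{6}$$

Integration by parts in (4) yields $\varphi_2=i\bar q/z+O(z^{-2})$ and $\varphi_1=1-\frac iz\int_{-\infty}^t|q|^2+O(z^{-2})$. With the analogous expansions of $\psi$ and $a$ we obtain

$$M=I+\frac izQ+O(z^{-2}),\qquad Q:=\begin{pmatrix}-E&q\\ \bar q&E\end{pmatrix},\qquad E(t):=\frac12\Big(\int_{-\infty}^t|q|^2-\int_t^\infty|q|^2\Big). \tag{7}$$

The duration of a regular pulse can be read off from $b$.

**Lemma 3.2.** *Let $q$ be regular with $b(\xi)=\int F(t)e^{it\xi}dt$ and $\operatorname{supp}F\subset[t_0,t_1]$. Then $\operatorname{supp}q\subset[t_0,t_1]$.*

*Proof.* For $t\le t_0$ the function $\tilde b$ extends boundedly and analytically to the upper half-plane. By (5), so does $\bar\varphi_2=(\tilde b\varphi_1-\psi_1)/a$. It also extends to the lower half-plane as $\overline{\varphi_2(\bar z)}$, which vanishes at infinity. Liouville's theorem gives $\varphi_2\equiv0$, and hence $q(t)=0$. For $t\ge t_1$ we apply this argument to $\overline{q(-\cdot)}$. □

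### 3.2. The hyperbolic estimate

Let $\varrho$ be the hyperbolic distance on the unit disk in the Beltrami–Klein model, that is,

$$\cosh\varrho(\zeta_1,\zeta_2)=\frac{1-\operatorname{Re}\zeta_1\bar\zeta_2}{\sqrt{(1-|\zeta_1|^2)(1-|\zeta_2|^2)}}=\frac12\operatorname{tr}\big(H(\zeta_1)H(\zeta_2)^{-1}\big).$$

This distance is invariant under rotations, its geodesics are straight segments, and $\varrho(0,\zeta)=\operatorname{artanh}|\zeta|$. Its line element is at most $|d\zeta|/(1-|\zeta|^2)$.

**Theorem 3.3.** *Let $q_1,q_2$ be regular. Then, for all $t\in\mathbb R$,*

$$\Big(|q_1(t)-q_2(t)|^2+|E_1(t)-E_2(t)|^2\Big)^{1/2}\le\frac1{2\pi}\int_{\mathbb R}\varrho\big(b_1(\xi),b_2(\xi)\big)\,d\xi .$$

*Proof.* The left-hand side is $\|Q_1-Q_2\|$. Let $X:=M_1M_2^{-1}$. Both $X$ and $X^{-1}$ are analytic in the upper half-plane, and $X^{\pm1}=I\pm\frac iz(Q_1-Q_2)+O(z^{-2})$. Cauchy's theorem on large half-disks gives

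$$\lim_{R\to\infty}\int_{-R}^R(X^{\pm1}-I)\,d\xi=\pm\pi(Q_1-Q_2).$$

Since $Q_1-Q_2$ is Hermitian, it follows that

$$2\pi(Q_1-Q_2)=\lim_{R\to\infty}\int_{-R}^R\big(X-(X^{-1})^*\big)\,d\xi .$$

On the real axis $\det X=1$, and (6) shows that $\operatorname{tr}(X^*X)=2\cosh\varrho(b_1,b_2)$. The singular values of $X$ are therefore $e^{\pm\varrho/2}$. The singular value decomposition gives $\|X-(X^{-1})^*\|=2\sinh(\varrho/2)$. This proves the claim with $2\sinh(\varrho/2)$ in place of $\varrho$.

We apply this weaker estimate to consecutive members of $b_1+\frac kn(b_2-b_1)$, $0\le k\le n$. They belong to regular pulses by Theorem 3.1. For each $\xi$ the consecutive distances add up to $\varrho(b_1,b_2)$, and they tend to zero uniformly as $n\to\infty$. Summing over $k$ and passing to the limit finishes the proof. □

The constant $1/(2\pi)$ is sharp, as it is already needed for the linear Fourier transform, which is the limit of small pulses.

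A quadratic phase turns a shift in frequency into a shift in time. This converts Theorem 3.3 into a bound on the power. For a curve $\beta$ in the disk we write

$$\ell(\beta):=\int_{\mathbb R}\frac{|\beta'|}{1-|\beta|^2}\,d\xi .$$

**Corollary 3.4.** *Let $q$ be regular with $b(\xi)=e^{is\xi^2/2}\beta(\xi)$ and $s\ne0$. Then, for all $t\in\mathbb R$ and $x>0$,*

$$\Big|\int_t^{t+sx}|q|^2\Big|\le\frac1{2\pi}\int_{\mathbb R}\varrho\big(\beta(\xi+x),\beta(\xi)\big)\,d\xi, \tag{8}$$

$$\|q\|_\infty^2\le\frac{\ell(\beta)}{2\pi|s|}. \tag{9}$$

*Proof.* By the symmetries, the regular pulse that belongs to $e^{is\xi^2/2}\beta(\xi+x)$ has modulus $|q(t+sx)|$. Its function $E$ is thus $E(t+sx)$, and (8) follows from Theorem 3.3. By Fubini's theorem the integral on the right of (8) is at most $x\,\ell(\beta)$. Dividing by $x$ and letting $x\to0$ gives (9). □

**Remark 2.** The focusing Schrödinger flow $i\partial_rq+\partial_t^2q+2|q|^2q=0$ multiplies $b$ by $e^{-ir\xi^2}$. So (9) gives $\|q(r)\|_\infty^2\le\ell(b)/(4\pi|r|)$ for all $r\ne0$ and all regular initial data with parameter $b$. This is a non-asymptotic counterpart of the Zakharov–Manakov formula, cf. [3, 20].

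## 4. Lower bounds

**Lemma 4.1.** *Under Assumption 1, every admissible pulse of duration $T$ satisfies $A^2T\ge NWL/\pi$ and $T\ge L/(22\delta)$.*

*Proof.* We may assume that $q$ is supported in $[0,T]$.

From (4) we get $|\varphi_2(t,iy)|\le A/y$, and hence $|a(iy)|\ge1-A^2T/y$. Since $|a|\le1$ in the upper half-plane, the Poisson inequality gives

$$\log|a(iy)|\le-\frac L\pi\int_{\bigcup_jS_j}\frac{y\,d\xi}{\xi^2+y^2}.$$

Multiplying by $y$ and letting $y\to\infty$ proves the first claim.

For the second claim, let $\Psi(T,z)$ solve (2) with $\Psi(0,z)=I$. It is entire in $z$, and $\|\Psi(T,z)\|\le e^{T|\operatorname{Im}z|/2}$. Therefore $f:=4|a|^2|b|^2$ extends to an entire function with $|f(z)|\le4e^{2T|\operatorname{Im}z|}$. On the real axis we have $0\le f\le1$, and $f(\xi_0)=1$ for some $\xi_0$ by continuity. On the union $Z$ of the slices and the stop band we have $f\le4\varepsilon^2$.

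As $W\ge\delta$, the set $Z$ meets every interval of length $3\delta$ in a set of measure at least $\delta$. Its harmonic measure at any point $\xi\pm i\delta$ is thus at least $4/(13\pi)>1/11$. The Poisson inequality for $f(z)e^{\pm2iTz}$ yields

$$\log|f(\xi\pm i\delta)|\le2T\delta+\tfrac1{11}\log(4\varepsilon^2).$$

By the maximum principle in the strip $|\operatorname{Im}z|\le\delta$, the right-hand side is at least $\log f(\xi_0)=0$. Since $\varepsilon\le\frac14$, we have $\log(4\varepsilon^2)\le-L$, and the claim follows. □

## 5. Construction of pulses

Throughout this section Assumption 1 holds, and

$$h:=\sqrt{1-\varepsilon^2/4},\qquad \eta:=\varepsilon^3/100 .$$

We prescribe $b$ and let $q$ be the corresponding regular pulse. Lemma 3.2 then controls the duration, and Theorem 3.3 controls the amplitude.

### 5.1. Band-limited profiles

Let $\mathcal N_\sigma$ be the centered Gaussian density with variance $\sigma^2$.

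**Lemma 5.1.** *Let $s\ge0$ and $0<d\le\delta$. There are a probability density $K_0$ supported in $[-\frac d2,\frac d2]$, a Schwartz function $K$ and a number $\tau\le C(L/d+sd)$ such that*

1) $\|K-K_0\|_1\le\eta$ *and* $|K(y)|\le Cd^2|y|^{-3}$;

2) $e^{isy^2/2}K(y)=\int k(t)e^{ity}dt$ *with a smooth $k$ supported in $[-\tau,\tau]$.*

*Proof.* Let $m^2:=\max\{C_0L,\ sd^2/4\}$ with a large absolute constant $C_0$. Set $\sigma:=d/(2m)$ and $\kappa:=s\sigma^2\le1$. Let $K_0$ be the normalized restriction of $\mathcal N_\sigma$ to $[-\frac d2,\frac d2]$, so that $\|\mathcal N_\sigma-K_0\|_1\le4e^{-m^2/2}$. We have

$$e^{isy^2/2}\mathcal N_\sigma(y)=\int f(\sigma t)e^{ity}dt,\qquad f(t):=\frac1{2\pi\sqrt{1-i\kappa}}\exp\Big(-\frac{t^2}{2(1-i\kappa)}\Big).$$

Here $|f^{(j)}(t)|\le Ce^{-t^2/5}$ for $j\le3$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-m,m]$, vanishes outside $[-m-1,m+1]$, and has three derivatives bounded by $C$. Define $K$ by 2) with $k(t):=(\chi f)(\sigma t)$. Three integrations by parts give

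$$|K(y)-\mathcal N_\sigma(y)|\le Ce^{-m^2/5}\sigma^{-1}(1+|y|/\sigma)^{-3}.$$

This implies 1) if $C_0$ is large. Finally, $\tau=(m+1)/\sigma\le4m^2/d$. □

Let $J_j$ and $\hat S_j$ be the intervals with center $x_j$ and lengths $W+d$ and $W+2d$, respectively. A *profile* is a function

$$g=h\sum_j\omega_j1_{J_j},\qquad\omega_j\in\{-1,0,1\}.$$

To a profile we associate $\beta_0:=g*K_0$ and $\beta:=g*K$. The function $\beta_0$ equals $h\omega_j$ on $S_j$ and vanishes outside the intervals $\hat S_j$. Since $\|\beta-\beta_0\|_\infty\le\eta$, we have

$$1-|\beta|^2\ge\varepsilon^2/5\ \text{ on }\mathbb R,\qquad 1-|\beta|^2\le(0.51\,\varepsilon)^2\ \text{ on }S_j\text{ if }\omega_j\ne0. \tag{12}$$

The *pulse of $g$* is the regular pulse with $b=e^{is\xi^2/2}\beta$. Lemma 5.1 2) gives

$$b(\xi)=\int g(x)\,e^{isx\xi-isx^2/2}\int k(t)e^{it(\xi-x)}\,dt\,dx .$$

By Lemma 3.2, the pulse of $g$ therefore has duration

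$$s\cdot\operatorname{diam}(\operatorname{supp}g)+2\tau. \tag{13}$$

**Lemma 5.2.**

1) *Let $g=h1_{J_j}$. Every smooth $\beta$ with $\|\beta-\beta_0\|_\infty\le\eta$ and $\|\beta'-\beta_0'\|_1\le2\eta$ satisfies $\ell(\beta)\le2\log(5/\varepsilon)$. This applies in particular to $\beta=g*K$.*

2) *If two profiles $g,\hat g$ differ in $n$ coefficients, then $\int\varrho(g*K,\hat g*K)\,d\xi\le CnWL$.*

*Proof.* **Proof of 1):** The function $\beta_0$ increases from $0$ to $h$ and then decreases to $0$. Hence $\ell(\beta_0)=2\operatorname{artanh}h\le2\log(4/\varepsilon)$. As $1-\beta_0^2\ge\varepsilon^2/4$, we have

$$1-|\beta|^2\ge1-\beta_0^2-2\eta\ge(1-\beta_0^2)(1-\varepsilon/10).$$

It follows that

$$\ell(\beta)\le\frac{2\log(4/\varepsilon)+\varepsilon/10}{1-\varepsilon/10}\le2\log\frac5\varepsilon .$$

For $\beta=g*K$ the hypothesis on $\beta'$ holds because $g$ has total variation $2h$.

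**Proof of 2):** On the $n$ intervals $\hat S_j$ with different coefficients, whose total length is at most $3nW$, (12) gives $\varrho\le CL$. Elsewhere the difference of the two functions is $(g-\hat g)*(K-K_0)$, whose $L^1$ norm is at most $4nW\eta$. There we use that $\varrho$ is at most $5\varepsilon^{-2}$ times the Euclidean distance, again by (12). □

Pulses for different groups of slices can be concatenated without accumulating errors.

**Lemma 5.3.** *Partition the slices into groups. For the $m$-th group let $g_m$ be a profile with $\omega_j=\pm1$ in the group and $\omega_j=0$ otherwise. Let $q_m$ be a pulse of finite duration with $\|q_m\|_\infty\le A$ and $|b_m|=|g_m*K|$, where $K$ is the same for all groups. Then the concatenation of the $q_m$ is admissible.*

*Proof.* The angle by which a rotation moves the north pole is subadditive under composition and invariant under inversion. Thus $\theta:=\arcsin|b|$ and $\theta_m:=\arcsin|b_m|$ satisfy

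$$\theta\le\sum_m\theta_m,\qquad|\theta-\theta_m|\le\sum_{m'\ne m}\theta_{m'}.$$

The supports of the $g_m$ are disjoint, so $\sum_m|g_m*(K-K_0)|\le\eta$. On the stop band this gives $\theta\le\pi\eta/2\le\varepsilon$. On a slice of the $m$-th group it gives, with (12),

$$\frac\pi2-\theta\le\arcsin(0.51\,\varepsilon)+\frac{\pi\eta}2\le\varepsilon .$$

Hence $|b|\le\varepsilon$ on the stop band and $|a|\le\varepsilon$ on the slices. □

### 5.2. One slice at a time

*Proof of Theorem 2.1.* The lower bound is Lemma 4.1. For the upper bound let

$$d:=\min\{\delta,A\},\qquad s:=\frac{\log(5/\varepsilon)}{\pi A^2}.$$

By (9) and Lemma 5.2 1), the pulse of $h1_{J_j}$ has amplitude at most $A$. By (13) and $sd\le CL/d$, its duration is at most $sW+CL/d$. The concatenation of these $N$ pulses is admissible by Lemma 5.3. □

### 5.3. Equidistant slices

For many slices the bound (9) is too weak, because $\ell(\beta)$ is proportional to their number. We use (8) with a shift by one period instead, so that only two slices contribute. The resulting bound on local averages is made pointwise by the following inequality of Bernstein type.

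**Lemma 5.4.** *Let $q$ be regular, let $R>0$, and suppose that $\int_t^{t+1/R}|q|^2\le E_0$ for all $t$. Let $a_R$ be the minimum of $|a|$ on the semicircle $|z|=R$, $\operatorname{Im}z\ge0$. Then*

$$\|q\|_\infty^2\le\frac{16E_0R}{a_R}+\frac1\pi\int_{|\xi|>R}\frac{|\xi|\,|b|}{|a|}\,d\xi .$$

*Proof.* Fix $t$ and let $f:=M_{12}M_{21}=\psi_1\varphi_2/a$. By (7), $f=-|q(t)|^2z^{-2}+O(z^{-3})$. By (5), on the real axis $f=\tilde b\varphi_1\varphi_2/a-|\varphi_2|^2$, so $|\operatorname{Im}f|\le|b|/|a|$ there.

For $y:=\operatorname{Im}z\in(0,R]$, equation (4) and the Cauchy–Schwarz inequality on intervals of length $1/R$ yield

$$|\varphi_2|\le\frac{\sqrt{E_0/R}}{1-e^{-y/R}}\le\frac{2\sqrt{E_0R}}y .$$

The same bound holds for $\psi_1$.

The weight $p(z):=z(1-R^2/z^2)^2$ has modulus $4y^2/R$ on the semicircle. Hence $|pf|\le16E_0/a_R$ there. For real $|\xi|\ge R$ the weight is real with $|p(\xi)|\le|\xi|$.

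We integrate $pf$ over the boundary of the upper half-annulus $R\le|z|\le R'$. As $R'\to\infty$, the outer arc contributes $-i\pi|q(t)|^2$. Taking imaginary parts gives the claim. □

**Proposition 5.5.** *Let the slices be equidistant, let $\Gamma=WL(P+WL)$ and let $n\ge1$. Set*

$$d:=\delta,\qquad R:=2n(P+WL),\qquad s:=\frac1{RP}.$$

*For every group of at most $n$ consecutive slices there is a pulse of duration $CL/\delta$ with $\|q\|_\infty^2\le Cn\Gamma$ and $|b|=|g*K|$. Here $g$ has the coefficients $1$ in the group and $0$ otherwise.*

*Proof.* After a modulation we may assume that the group is centered at $0$. Its intervals $\hat S_j$ then lie in $[-R/4,R/4]$. Let $q$ be the pulse of $g$. By (13) its duration is at most $snP+C(L/\delta+s\delta)\le CL/\delta$.

The shift $g(\cdot+P)$ is a profile for the same family of slices, extended by one slice if necessary. It differs from $g$ in two coefficients. Since $sP=1/R$, estimate (8) and Lemma 5.2 2) give

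$$\int_t^{t+1/R}|q|^2\le CWL\qquad\text{for all }t .$$

Next we bound $a_R$. Lemma 5.2 2) with $\hat g=0$ shows that

$$\int_{\mathbb R}-\log|a|\,d\xi\le\int_{\mathbb R}\operatorname{artanh}|b|\,d\xi\le CnWL\le CR .$$

For $|z|=R$ and $|\xi|\le R/2$ the Poisson kernel is at most $C/R$. For $|\xi|>R/2$ we have $|b|\le\eta$, and thus $-\log|a|\le1$. By Theorem 3.1 1) we obtain $a_R\ge c$.

Finally, Lemma 5.1 1) gives $|b(\xi)|\le CnW\delta^2|\xi|^{-3}$ for $|\xi|\ge R$. The integral in Lemma 5.4 is therefore at most $C\delta^2$. That lemma yields $\|q\|_\infty^2\le C(WLR+\delta^2)\le Cn\Gamma$. □

### 5.4. Arbitrary positions

We use the bounded differences inequality [9]. Let $Y$ be a real function of $n$ independent random variables that changes by at most $\Delta$ if one variable is changed. Then

$$\mathbb P\big(|Y-\mathbb EY|\ge\lambda\big)\le2\exp\Big(-\frac{2\lambda^2}{n\Delta^2}\Big).$$

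**Proposition 5.6.** *Let $\Gamma=W^2L^2\log(B/(\delta\varepsilon))$, $d:=\delta$ and $s:=0$. For every group of $n$ slices there is a pulse of duration $CL/\delta$ with $\|q\|_\infty^2\le Cn\Gamma$ and $|b|=|g*K|$. Here $g$ has suitable coefficients $\pm1$ in the group and $0$ otherwise.*

*Proof.* After a modulation we may assume that all $\hat S_j$ lie in $[-B,B]$. Choose the signs $\omega_j$ in the group independently and uniformly, and let $q_\omega$ be the pulse of the resulting profile. It is supported in $[-\tau,\tau]$ with $\tau\le CL/\delta$.

Fix $t$. Since $q_{-\omega}=-q_\omega$, the mean of $q_\omega(t)$ is zero. By Theorem 3.3 and Lemma 5.2 2), changing one sign changes $q_\omega(t)$ by at most $CWL$. Treating real and imaginary parts separately, we obtain

$$\mathbb P\big(|q_\omega(t)|\ge\lambda\big)\le4\exp\Big(-\frac{c\lambda^2}{nW^2L^2}\Big). \tag{14}$$

Lemma 5.1 1) implies $\int|\xi||b|\,d\xi\le CnWB$. Theorem 3.3, applied to $b$ and $e^{-ix\xi}b$, and (12) therefore give

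$$|q_\omega(t+x)-q_\omega(t)|\le C\varepsilon^{-2}nWB\,|x| .$$

Thus, up to an error $CW$, it suffices to bound $q_\omega$ on a grid in $[-\tau,\tau]$ with mesh size $\varepsilon^2/(nB)$. As $n\le B/\delta$, this grid has at most $C(B/(\delta\varepsilon))^3$ points. For $\lambda=C\sqrt{n\Gamma}$ with $C$ large, the probabilities (14) at these points add up to less than one. Hence a suitable choice of signs exists. □

*Proof of Theorem 2.2.* Let $C_1$ be the constant in the amplitude bounds of Propositions 5.5 and 5.6.

If $A^2\ge C_1\Gamma$, let $n:=\min\{N,\lfloor A^2/(C_1\Gamma)\rfloor\}$. We partition the slices into $\lceil N/n\rceil\le1+2C_1N\Gamma/A^2$ groups of at most $n$ consecutive slices. The corresponding pulses have amplitude at most $A$ and duration $CL/\delta$, and they share the same $K$. The claim follows from Lemma 5.3.

If $A^2<C_1\Gamma$, then Theorem 2.1 and $W\delta\le\Gamma$ give

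$$T^*\le C\,\frac L\delta\,\frac{N(A^2+W\delta)}{A^2}\le C\,\frac L\delta\,\frac{N\Gamma}{A^2}.\qquad\square$$

Corollary 2.3 follows by combining Theorem 2.2 1) with Lemma 4.1.

### 5.5. Real-valued pulses

By the symmetries and Theorem 3.1, a regular pulse is real if and only if $b(-\xi)=\overline{b(\xi)}$. This excludes a quadratic phase, so we use a cubic one. The following estimate replaces (9).

**Lemma 5.7.** *Let $q$ be regular and real with $b(\xi)=e^{is\xi^3/3}\beta(\xi)$ and $s>0$. Then, for all $t$,*

$$s\,q(t)^4+t\,q(t)^2\le\frac1{2\pi}\int_{\mathbb R}\Big(\operatorname{artanh}|\beta|+\big(|\xi|+2|q(t)|\big)\frac{|\beta'|}{1-|\beta|^2}\Big)\,d\xi .$$

*Proof.* Primes denote derivatives in the spectral variable. Let $\vartheta(z):=sz^3/3-tz$, $\Xi:=Me^{i\vartheta\sigma_3/2}$ and $G:=M\sigma_3M^{-1}$. The function

$$\Lambda:=\Xi'\Xi^{-1}=M'M^{-1}+\tfrac i2(sz^2-t)G$$

is analytic in the upper half-plane and has an expansion $\sum_{k\ge-2}\Lambda_kz^{-k}$.

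On the real axis, (6) gives $\Xi^*\Xi=H(\beta)$. Hence $\Lambda+\Lambda^*$ is the derivative at $x=0$ of the positive matrix

$$\big(\Xi(\xi)^{-1}\big)^*H\big(\beta(\xi+x)\big)\,\Xi(\xi)^{-1}.$$

Its eigenvalues are $\exp\big(\pm\varrho(\beta(\xi+x),\beta(\xi))\big)$. It follows that $\|\Lambda+\Lambda^*\|\le|\beta'|/(1-|\beta|^2)$.

This bound decays rapidly, so all $\Lambda_k$ are skew-Hermitian. We apply Cauchy's theorem to $z^{k-1}\Lambda$ minus its polynomial part. This gives $\int\xi^{k-1}(\Lambda+\Lambda^*)\,d\xi=-2\pi i\Lambda_k$, and therefore

$$\|\Lambda_k\|\le\frac1{2\pi}\int_{\mathbb R}|\xi|^{k-1}\frac{|\beta'|}{1-|\beta|^2}\,d\xi,\qquad k=1,2. \tag{15}$$

It remains to compute two entries. Equation (4) and its analogue for $\psi$ imply

$$\dot M=-\frac{iz}2[\sigma_3,M]+\begin{pmatrix}0&-q\\ q&0\end{pmatrix}M .$$

Writing $G=\begin{pmatrix}\alpha&\mu\\ \nu&-\alpha\end{pmatrix}$, we obtain

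$$\dot\mu=-iz\mu+2q\alpha,\qquad\dot\nu=iz\nu+2q\alpha,\qquad\alpha^2+\mu\nu=1 .$$

Let $Y:=\ddot q+2q^3$. Comparing the coefficients of $z^{-k}$, starting from $\alpha_0=1$, we find

$$\mu_1=-\nu_1=-2iq,\qquad\mu_2=\nu_2=2\dot q,\qquad\mu_3=-\nu_3=2iY,$$

$$\alpha_1=\alpha_3=0,\qquad\alpha_2=-2q^2,\qquad\alpha_4=4qY-2q^4-2\dot q^2 .$$

By (7), $M'M^{-1}=-iQz^{-2}+O(z^{-3})$. Thus

$$(\Lambda_1)_{12}=-(sY+tq),\qquad -i(\Lambda_2)_{11}=E+2q(sY+tq)-s(q^4+\dot q^2)-tq^2 .$$

Consequently, $sq^4+tq^2\le|E|+2|q|\,\|\Lambda_1\|+\|\Lambda_2\|$. The claim follows from (15) and from Theorem 3.3 with $q_2=0$, which bounds $|E|$. □

*Proof of Theorem 2.4.* In this proof $C$ may depend on $A,W,\delta$. Let $d:=\min\{\delta,A/2\}$ and $s:=\kappa L$, where $\kappa\ge1$ will be chosen in terms of $A,W,\delta$. Constants that also depend on $\kappa$ are denoted by $C_\kappa$. It suffices to treat $\varepsilon$ below a threshold that depends on $A,W,\delta,\kappa$, because a pulse that is admissible for one tolerance is admissible for all larger ones.

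**Step 1: The profile.** Let $m^2:=C_0L$ and $\sigma:=d/(2m)$. Let $K_0$ be the normalized restriction of $\mathcal N_\sigma$ to $[-\frac d2,\frac d2]$. We choose the absolute constant $C_0$ so that $\|\mathcal N_\sigma-K_0\|_1\le\eta/2$. Set $g:=h1_{J_1}$, $\beta_0:=g*K_0$, $\beta_1:=g*\mathcal N_\sigma$ and

$$F(t):=\frac1{2\pi}\int_{\mathbb R}\beta_1(\xi)\,e^{is\xi^3/3-it\xi}\,d\xi .$$

The function $F$ is real because $\beta_1$ is real and even. For $z=\xi+iy$ the modulus of the integrand is at most

$$\beta_1(\xi)\exp\Big(\frac{y^2}{2\sigma^2}-s\xi^2y+\frac{sy^3}3+ty\Big).$$

Shifting the contour to $y=d$ gives

$$|F^{(j)}(t)|\le C\exp\big(2m^2+sd^3/3+td\big),\qquad j\le5 .$$

Now let $y_0:=\min\{d,1/(4s\sigma^2)\}$, which does not depend on $\varepsilon$. For $x\in J_1$ and $-y_0\le y\le0$ we have

$$s|y|\xi^2\le\frac{3(\xi-x)^2}{8\sigma^2}+C_\kappa L .$$

The Gaussian decay of $\beta_1$ therefore permits a shift to $y=-y_0$. It gives $|F^{(j)}(t)|\le C_\kappa\exp(C_\kappa L-y_0t)$ for $j\le5$.

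**Step 2: Truncation.** Let $t_0:=-sd^2-(2m^2+6L)/d$, and let $t_1:=C_\kappa L$ with $C_\kappa$ sufficiently large. Let $\chi$ be a real smooth cutoff that equals $1$ on $[t_0,t_1]$, vanishes outside $[t_0-1,t_1+1]$, and has five derivatives bounded by $C$. By Step 1,

$$\int(1+|t|)\,\big|\big((1-\chi)F\big)^{(j)}\big|\,dt\le C_\kappa\varepsilon^5,\qquad j\le5 .$$

Define $b(\xi):=\int\chi F\,e^{it\xi}dt$ and $\beta:=e^{-is\xi^3/3}b$. Integration by parts yields

$$|\beta-\beta_1|+|\beta'-\beta_1'|\le C_\kappa L\,\varepsilon^5(1+|\xi|)^{-3}.$$

For small $\varepsilon$ we thus have $\|\beta-\beta_0\|_\infty\le\eta$ and $\|\beta'-\beta_0'\|_1\le2\eta$. In particular, (12) and Lemma 5.2 1) hold.

The regular pulse $q$ of $b$ is real, and it is supported in $[t_0-1,t_1+1]$ by Lemma 3.2. It satisfies $|a|\le\varepsilon$ on the slice and $|b|\le\varepsilon$ on the stop band.

**Step 3: The amplitude.** We estimate the integral in Lemma 5.7. The range $|\xi|\le2W$ contributes at most $CL(1+|q(t)|)$ by (12) and Lemma 5.2 1). For small $\varepsilon$, the range $|\xi|>2W$ contributes at most $C(1+|q(t)|)$, by the Gaussian decay of $\beta_1,\beta_1'$ and Step 2.

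On the support of $q$ we have $t\ge-sd^2-CL$. Dividing the inequality of Lemma 5.7 by $s=\kappa L$, we obtain

$$q(t)^4\le\Big(\frac{A^2}4+\frac C\kappa\Big)q(t)^2+\frac C\kappa\big(1+|q(t)|\big).$$

If $|q(t)|>A$, then this implies $1\le\frac14+C/\kappa$, which is false for large $\kappa$. We fix such a $\kappa$. Then $q$ is admissible and has duration at most $C_\kappa L$. □

## 6. Conclusions

For the Bloch equations with a constant gradient and no relaxation, we have determined the minimal duration of an amplitude-limited refocusing pulse up to an absolute factor for one slice, and for any number of slices if $A^2\le W\delta$. For equidistant slices with fixed geometry and tolerance, we have determined its order in $N$ and $A$. The pulses are inverse nonlinear Fourier transforms of explicit profiles, with random signs in the case of arbitrary positions. Their existence does not rest on solving a nonconvex optimization problem.

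Three questions remain open.

- For $N>1$ and $A^2>W\delta$, our upper and lower bounds can differ by a factor of order $\Gamma/(W\delta)$. We do not know whether the formula in Remark 1 holds in this range with absolute constants.
- For real-valued pulses we have obtained the optimal order in $\varepsilon$ for one centered slice, but not the optimal dependence on $A$.
- A time-dependent gradient, as used in [6, 13], is not covered by our analysis.
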